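\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ABR}{\mathit{ABR}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Convergence for Stage Learning\\ in Large Anonymous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who observe nothing but their own payoffs can still behave, as a
population, as though they were computing best replies. Kash, Friedman,
and Halpern proved this for stage learners in large anonymous games.
It is shown that their theorem follows from one variance computation
and one finite subcover, with no induction and no exponential tail
bounds. The simpler proof also gives more. When the exploration rate is
small, the population stays close for all time to an \emph{exact}
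best-reply sequence, whether or not best-reply dynamics converge.
\end{abstract}

\section{Introduction}\label{sec:intro}

A member of a large distributed system usually sees little of what the
others do. \emph{Stage learning}~\cite{friedman98} is a rule for such an
agent: keep one action for a long stretch of rounds, experiment now and
then, and afterwards switch to whatever paid best. Kash, Friedman, and
Halpern~\cite{kash09} (henceforth KFH) showed that a large population
using this rule follows an approximate best-reply sequence, and hence
approaches equilibrium in games where all such sequences converge.

Their proof tracks several kinds of error. First, concentration bounds
for the number of experiments and for the observed payoffs show that
most agents learn an approximate best reply; this step is sketched, with
the details left to~\cite{friedman98}. Second, a notion of closeness
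that separates mistakes from exploration is defined and compared with
the L1 distance. Third, approximate best replies are transferred between
close distributions, at the cost of doubling the tolerance. Finally, an
induction builds the best-reply sequence one stage at a time.

We track a single number, the average regret of one stage's population
against the previous stage's. In Section~\ref{sec:stage}, a variance
computation shows that this number is small. In
Section~\ref{sec:theorem}, we round every stage to a point of a fixed
finite set, in a way that increases regret by at most a constant factor.
On a finite set, a small enough regret is zero, so the rounded sequence
is an exact best-reply sequence. That is the whole proof. The tolerance
for approximate best replies never enters it.

\section{Related Work}\label{sec:related}

The model and the theorem are due to KFH~\cite{kash09}, who later
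published an expanded version~\cite{kash11}; we use the numbering
of~\cite{kash09}, where the result is Theorem~3.5. We know of no proof
other than theirs. Stage learning, and the observation that a long stage
lets an agent estimate every payoff, come from Friedman and
Shenker~\cite{friedman98}. Our Lemma~\ref{lem:regret} expresses that
observation as a bound on average regret, using standard second-moment
estimates. Arslan and Y\"uksel~\cite{arslan17} also compare learning in
stages to a best-reply process, in stochastic games with finitely many
players.

Another line of work uses compactness to pass from approximate solutions
to exact ones. Anderson~\cite{anderson86} formulated this as a general
principle, ``almost implies near.'' The closest precedent for our
rounding step is Lemma~4.2 of Swenson et al.~\cite{swenson17}. They use
a finite cover and a uniform payoff gap to show that an approximate best
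reply to a state is near an exact best reply to a nearby state. That is
a statement about one step. Applied along a sequence, it replaces each
term twice, once as a reply and once as the state replied to, and the two
replacements need not agree. What we add is to round probabilities and
regrets together, so that one point serves in both roles. In the
language of dynamical systems, the result is a \emph{shadowing}
property~\cite{bowen75}.

\section{Theoretical Results}\label{sec:theory}

\subsection{Large Anonymous Games}

We use KFH's model. A \emph{large anonymous game}
$\Gamma=(\mathbb{N},A,P,\Pr)$ has the following components.
\begin{itemize}
\item The agents are indexed by $\mathbb{N}$. The \emph{fraction} of
agents with a given property is the limit of its frequency among the
first $j$ agents.
\item There are $k\ge 2$ actions, forming the set $A$. A point of the
simplex $\Delta(A)$ describes either a mixed action or the fractions of
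agents using each action. We identify actions with vertices.
\item The possible payoffs form a finite set $P\subset[-M,M]$, where
$M>0$.
\item An agent who plays $a$ when the population plays $\rho\in\Delta(A)$
draws a payoff from $\Pr(a,\rho)\in\Delta(P)$. Its mean $u(a,\rho)$ is
$K$-Lipschitz in $\rho$ for the L1 norm.
\end{itemize}
Actions and payoffs are drawn using independent randomness for each
agent and round. We use the strong law of large numbers (SLLN) in this
form: if $Z_1,Z_2,\ldots$ are independent and uniformly bounded, then
$\frac1j\sum_{i\le j}(Z_i-\E Z_i)\to0$ with probability~1.

\subsection{Best-Reply Dynamics}

Define the \emph{regret} against $\rho$ of an action $a$, and of a
distribution $s\in\Delta(A)$, by
\[
r(a,\rho)=\max_{b\in A}u(b,\rho)-u(a,\rho),
\qquad
r(s,\rho)=\sum_{a\in A}s(a)\,r(a,\rho).
\]
Regret is nonnegative and $2K$-Lipschitz in $\rho$. The
\emph{$\eta$-best replies} to $\rho$ form the set
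$\ABR_\eta(\rho)=\{a: r(a,\rho)\le\eta\}$; for $\eta=0$ they are the
\emph{best replies}.

An \emph{$\eta$-best-reply sequence} $\rho_0,\rho_1,\ldots$ starts at the
uniform distribution and has each $\rho_{n+1}$ supported on
$\ABR_\eta(\rho_n)$. It \emph{converges} if it is eventually constant.
\emph{Approximate best-reply dynamics converge} if, for some $\eta>0$,
all such sequences do. We call a $0$-best-reply sequence \emph{exact};
its support condition says that $r(\rho_{n+1},\rho_n)=0$ for all $n$. An
exact sequence is an $\eta$-best-reply sequence for every $\eta>0$.

\subsection{Stage Learners}\label{sec:stage}

Let $a_\epsilon$ be the mixed action that gives $a$ probability
$1-\epsilon$ and divides the rest equally among the other actions. Rounds
are grouped into stages $n=0,1,\ldots$ of length
$\tau=\lceil1/\epsilon^2\rceil$. In each stage an \emph{$\epsilon$-stage
learner} has a \emph{base action} $a$, initially uniformly random, and
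plays $a_\epsilon$ in every round. Let $V(b)$ be his average payoff over
the rounds of the stage in which he played $b$, or $0$ if there were
none. His next base action is a maximizer of $V$, and we say that he
\emph{learns} it in this stage.

Let $\mu_n(a)$ be the fraction of agents with base action $a$ in stage
$n$.\footnote{If the agents use a common tie-breaking rule, then, given
the past, those with the same base action choose their next ones
i.i.d., so the SLLN shows that these fractions exist. Our proofs allow
any tie-breaking for which they exist.}
By the SLLN, with probability~1, $\mu_0$ is uniform and the population
plays $\hat\rho_n=\sum_a\mu_n(a)\,a_\epsilon$ in every round of stage
$n$. Note that $\|\hat\rho_n-\mu_n\|_1\le2\epsilon$.

\begin{lemma}\label{lem:regret}
Let $C=3Mk^{3/2}$. If all agents are $\epsilon$-stage learners with
$0<\epsilon\le1/2$, then with probability~1,
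$r(\mu_{n+1},\hat\rho_n)\le C\sqrt\epsilon$ for all $n$.
\end{lemma}

\begin{proof}
Condition on the history before stage $n$, and fix an agent and an
action $b$. His $\tau$ action--payoff pairs $(a_t,p_t)$ in the stage are
i.i.d. The number $N$ of times he plays $b$ is binomial, with mean
$m\ge\tau\epsilon/k\ge1/(k\epsilon)$ and variance at most $m$. His error
$D_b=V(b)-u(b,\hat\rho_n)$ satisfies $|D_b|\le2M$ and, even when $N=0$,
\[
ND_b=\sum_t\mathbf{1}[a_t=b]\,\bigl(p_t-u(b,\hat\rho_n)\bigr).
\]
This sum has mean $0$ and variance at most $M^2m$. Since
$mD_b=ND_b+(m-N)D_b$, the Cauchy--Schwarz inequality gives
\[
\E|D_b|\le\frac{M\sqrt m+2M\sqrt m}{m}\le3M\sqrt{k\epsilon}.
\]
The action $a$ that he learns maximizes $V$, so
$r(a,\hat\rho_n)\le\max_b(D_a-D_b)\le\sum_b|D_b|$. The last sum has mean
at most $C\sqrt\epsilon$, is bounded by $2Mk$, and is independent across
agents. Averaging over agents with the SLLN proves the bound with
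probability~1 for each $n$, and hence for all $n$ at once.
\end{proof}

\subsection{Convergence Theorem}\label{sec:theorem}

KFH's theorem concerns games in which all $\eta$-best-reply sequences
converge. It says that, once an error rate $e$ and the exploration rate
$\epsilon$ are below suitable thresholds, there is with probability~1 an
$\eta$-best-reply sequence such that, in each stage $n$, at least a
$1-e$ fraction of agents learn an $\eta$-best reply to
$\rho_n$.\footnote{The statement in~\cite{kash09} has ``best reply'' at
this last point, while its proof gives an $\eta$-best reply.
Theorem~\ref{thm:main} gives the stronger conclusion.}
We prove this for every game and every $e$, with $\eta=0$.

\begin{theorem}\label{thm:main}
For every large anonymous game and every $e\in(0,1)$, there is an
$\epsilon^*>0$ with the following property. If all agents are
$\epsilon$-stage learners with $0<\epsilon<\epsilon^*$, then with
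probability~1 there is an exact best-reply sequence
$\rho_0,\rho_1,\ldots$ such that
\begin{equation}\label{eq:track}
\mu_n(a)\ge(1-e)\,\rho_n(a)\qquad\text{for all $n$ and $a$.}
\end{equation}
In particular, in each stage $n$ at least a $1-e$ fraction of agents
learn a best reply to $\rho_n$.
\end{theorem}

\begin{proof}
Call $\rho\in\Delta(A)$ a \emph{rounding} of $\mu\in\Delta(A)$ if
\[
(1-e)\,\rho(a)\le\mu(a)
\quad\text{and}\quad
(1-e)\,r(a,\rho)\le r(a,\mu)
\qquad\text{for all }a\in A.
\]
For fixed $\rho$, each of these $2k$ inequalities holds for all $\mu$ in
a neighborhood of $\rho$: trivially if its left side is $0$, and by
continuity otherwise. Since $\Delta(A)$ is compact, some finite set
$X\subset\Delta(A)$ contains a rounding of every $\mu$. Add the uniform
distribution to $X$, and choose $\gamma>0$ so that $r$ takes no value in
$(0,\gamma)$ on $X\times X$. Choose $\epsilon^*\in(0,1/2]$ with
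$C\sqrt{\epsilon^*}+4K\epsilon^*<(1-e)^2\gamma$.

Given a run, let $\rho_n\in X$ be a rounding of $\mu_n$, with
$\rho_0=\mu_0$. Then \eqref{eq:track} holds. Multiply the first rounding
inequality for stage $n+1$ by the second for stage $n$, sum over $a$,
and apply Lemma~\ref{lem:regret}:
\[
(1-e)^2\,r(\rho_{n+1},\rho_n)
\;\le\;r(\mu_{n+1},\mu_n)
\;\le\;r(\mu_{n+1},\hat\rho_n)+4K\epsilon
\;<\;(1-e)^2\gamma .
\]
Hence $r(\rho_{n+1},\rho_n)=0$, so the support of $\rho_{n+1}$ consists
of best replies to $\rho_n$. By \eqref{eq:track}, $\mu_{n+1}$ gives that
support mass at least $1-e$.
\end{proof}

Convergence to equilibrium follows. If approximate best-reply dynamics
converge, or merely if all exact sequences do, then $\rho_n$ is
eventually equal to some $\rho^*$. Since $r(\rho^*,\rho^*)=0$, this is an
exact Nash equilibrium. Moreover, \eqref{eq:track} gives
\begin{equation}\label{eq:close}
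\|\mu_n-\rho_n\|_1=2\sum_a\bigl(\rho_n(a)-\mu_n(a)\bigr)^+\le2e .
\end{equation}
So after finitely many stages, play remains within $2(e+\epsilon)$ of
$\rho^*$. KFH call $\hat\rho$ \emph{$(e,\epsilon)$-close} to $\rho$ if
$\hat\rho=\sum_a\mu(a)\,a_{\epsilon'}$ for some $\epsilon'\le\epsilon$
and some $\mu$ with $\|\mu-\rho\|_1\le2e$. Thus \eqref{eq:close} also
recovers their conclusion that $\hat\rho_n$ is $(e,\epsilon)$-close to
$\rho_n$.

\section{Discussion}\label{sec:discussion}

The proof is complete. We now consider how large the thresholds can be
and which assumptions were needed.

\subsubsection*{Prescribed Thresholds}

KFH call $(e,\epsilon)$ \emph{$\eta$-acceptable} when all
$\eta$-best-reply sequences converge and the pair lies below the
thresholds whose existence is asserted in their Lemmas~3.1 and~3.4.
Theorem~\ref{thm:main} supplies its own threshold. One may also want the
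$\eta$-approximate conclusion for \emph{every} valid choice of theirs.
Their thresholds are chosen to ensure two properties:
\begin{itemize}
\item[(i)] with probability~1, for all $n$, $\mu_{n+1}$ gives mass at
least $1-e$ to $\ABR_{\eta/2}(\hat\rho_n)$;
\item[(ii)] $\ABR_{\eta/2}(\hat\rho)\subseteq\ABR_\eta(\rho)$ whenever
$\hat\rho$ is $(e,\epsilon)$-close to $\rho$.
\end{itemize}
Read this way, the theorem has (i) and (ii) as hypotheses, and it only
remains to write down the sequence. We include this for completeness,
together with explicit thresholds. The reasoning here is KFH's, with a
formula in place of their induction.

\begin{proposition}\label{pro:prescribed}
Let $\eta>0$ and $e\in(0,1)$, and let all agents be $\epsilon$-stage
learners. If \textup{(i)} and \textup{(ii)} hold, then with
probability~1 there is an $\eta$-best-reply sequence satisfying
\eqref{eq:track}, so in each stage $n$ at least a $1-e$ fraction of
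agents learn an $\eta$-best reply to $\rho_n$. Both properties hold if
\begin{equation}\label{eq:explicit}
\epsilon\le1/2,\qquad 2C\sqrt\epsilon\le e\eta,\qquad
8K(e+\epsilon)\le\eta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho_0=\mu_0$, and let $\rho_{n+1}$ be $\mu_{n+1}$ conditioned on
$\ABR_{\eta/2}(\hat\rho_n)$. Then (i) gives \eqref{eq:track}, hence
\eqref{eq:close}, and so by (ii) $\rho_{n+1}$ is supported on
$\ABR_\eta(\rho_n)$. Under \eqref{eq:explicit}, (i) follows from
Lemma~\ref{lem:regret} and Markov's inequality, and (ii) from
$|r(a,\hat\rho)-r(a,\rho)|\le4K(e+\epsilon)\le\eta/2$.
\end{proof}

\subsubsection*{Dependence on the Game}

Compactness gives no formula for the $\epsilon^*$ of
Theorem~\ref{thm:main}. In fact, for exact best replies, no threshold
depending only on $e$, $k$, $M$, and $K$ is possible. Take
$A=\{a,b,c\}$ and $P=\{0,1\}$, break ties uniformly at random, and for
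$0\le\theta\le1/2$ let
\[
u(a,\rho)=\tfrac12,\qquad
u(b,\rho)=\bigl(\tfrac12-\theta\bigr)\min\{1,3\rho(c)\},\qquad
u(c,\rho)=0 .
\]
We can take $M=1$ and $K=3/2$ for all $\theta$. Fix $e<1/2$ and any
$\epsilon$. With probability~1, $\mu_1(a)$ equals the probability that a
given agent learns $a$ in stage~0. This is a polynomial in $\theta$, and
at $\theta=0$ it is at most $1/2$ by the symmetry of $a$ and $b$ in that
stage. So $\mu_1(a)<1-e$ for small $\theta>0$, although $a$ is then the
only best reply to any distribution.

In these games every $\frac14$-best-reply sequence has $\rho_n(c)=0$ for
$n\ge1$, and hence $\rho_n=a$ for $n\ge2$. The example therefore also
shows that ``$\eta$-best reply'' cannot be improved to ``best reply'' in
Proposition~\ref{pro:prescribed}, even when all $\eta$-best-reply
sequences converge.

\subsubsection*{Other Learning Algorithms}

Apart from the starting point, the rounding argument uses only that
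$\sup_n r(\mu_{n+1},\mu_n)$ is small. It applies unchanged to any
learning rule with this property, and to any source of mistakes that
adds sufficiently little to the average regret.

\subsubsection*{Model Assumptions}

Theorem~\ref{thm:main} holds when $u$ is merely continuous. The Lipschitz
constant enters its proof only through the term $4K\epsilon$, which
uniform continuity replaces by another term tending to $0$ with
$\epsilon$. Any other initial distribution can be handled by adding it
to $X$ and starting the best-reply sequence there.

\section{Conclusion}\label{sec:conclusion}

Stage learners follow best-reply dynamics for two reasons. First, the
actions learned in a stage have small average regret against that stage.
Second, average regret is a sum of products of nonnegative continuous
factors, and all of these factors can be rounded at once. Together these
facts give KFH's theorem, with an exact best-reply sequence in place of
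an approximate one.

\end{document}
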